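\documentclass[12pt,letterpaper]{amsart}
\usepackage{cite}

\newcommand{\DVI}{\Delta^{V}_{I}}
\newcommand{\DVK}{\Delta^{V}_{K}}
\newcommand{\DIV}{\Delta^{I}_{V}}
\newcommand{\DKV}{\Delta^{K}_{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[Max-min linear programs on a single tree]{Local inapproximability of max-min \\ linear programs from a single tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a max-min LP, the task is to maximise $\min_k \sum_v c_{kv}x_v$ over the vectors $x \ge 0$ that satisfy $\sum_v a_{iv}x_v \le 1$ for every $i$; all coefficients are nonnegative. Flor\'een, Kaski, Musto and Suomela proved a lower bound on the approximation ratio of local algorithms for this problem, and Flor\'een, Hassinen, Kaski and Suomela made it tight. Both proofs depend on the existence of graphs of high girth, and both compare two instances. We give a short proof of the tight bound that uses just one instance, a finite tree. Averaged over all assignments of identifiers, the output of a local algorithm is constant near the root, and one constraint and one objective then give the bound. We also shorten the proof of the accompanying positive result on networks with slowly growing neighbourhoods.
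\end{abstract}

\maketitle

\section{Introduction}

We revisit the question of how well a \emph{local algorithm}~\cite{naor95}, that is, a distributed algorithm whose nodes see only a constant distance into the network, can approximate a max-min linear program. The answer is known, and our aim is an elementary proof of the lower bound. The problem, the model and the notation are those of Flor\'een, Kaski, Musto and Suomela~\cite{fkms08}.

\subsection{Max-min packing problem}

An instance consists of disjoint finite sets $V$ of \emph{agents}, $I$ of \emph{resources} and $K$ of \emph{parties}, together with coefficients $a_{iv} \ge 0$ and $c_{kv} \ge 0$. Writing $a_i x = \sum_v a_{iv} x_v$ and $c_k x = \sum_v c_{kv} x_v$, we want to
\begin{equation}\label{eq:lp}
\begin{aligned}
    &\text{maximise} && \omega = \min_{k \in K} c_k x \\
    &\text{subject to} && a_i x \le 1 \ \text{ for all } i \in I, \qquad x \ge 0 .
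\end{aligned}
\end{equation}
We call $c_k x$ the \emph{benefit} of $k$ and denote the optimum by $\omega^*$.

The supports $V_i = \{v : a_{iv} > 0\}$, $V_k = \{v : c_{kv} > 0\}$, $I_v = \{i : a_{iv} > 0\}$ and $K_v = \{k : c_{kv} > 0\}$ have at most $\DVI$, $\DVK$, $\DIV$ and $\DKV$ elements, respectively. These four bounds are constants, and no $V_i$, $V_k$ or $I_v$ is empty.

\subsection{Distributed setting}

Communication takes place in the hypergraph $\cH$ on $V$ whose hyperedges are the sets $V_i$ and $V_k$. Let $d$ be the distance in $\cH$, and let $B(v,r) = \{u \in V : d(u,v) \le r\}$. The input of an agent lists its resources and parties, its own coefficients, and the agents with which it shares each resource and party.

\subsection{Local setting}

In a local algorithm with \emph{horizon} $r$, the output $x_v$ is a function of the inputs of the agents in $B(v,r)$. The constant $r$ may depend on the four degree bounds.

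The inputs refer to agents by identifiers, and we allow identifiers for resources and parties as well. A \emph{labelling} numbers each of the sets $V$, $I$ and $K$ consecutively from $1$, in an arbitrary order. The size of our instance depends only on $r$ and the degree bounds, so these identifiers are both unique and of constant size. Section~\ref{ssec:ids} shows that it makes no difference if identifiers come from a smaller range and are only locally unique.

\subsection{Approximation}

An algorithm has \emph{approximation ratio} $\alpha$ if, for every instance and every labelling, its output $x$ is feasible and $c_k x \ge \omega^*/\alpha$ for all $k \in K$.

\subsection{Contributions}

The main theorem of~\cite{fkms08} rules out local algorithms with a ratio below $\DVI/2 + 1/2 - 1/(2\DVK - 2)$. In Section~\ref{sec:inapprox} we give a new proof of it, in the stronger, tight form of~\cite{fhks08}. The proof needs no graph of high girth and no second instance, and it relies on no earlier result. In Section~\ref{sec:approx} we shorten the proof of the other theorem of~\cite{fkms08} by changing a scaling factor in the algorithm.

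\section{Related work}

The safe algorithm of Papadimitriou and Yannakakis~\cite{py93} approximates \eqref{eq:lp} within the factor $\DVI$, as observed in~\cite{fkms08}. The lower bound of~\cite{fkms08} starts from a regular bipartite graph of high girth, supplied by a theorem on random graphs~\cite{mww04}, and replaces each vertex by a hypertree. The output of the algorithm is used to select a second instance, which is then analysed level by level.

Flor\'een, Hassinen, Kaski and Suomela~\cite[Theorem~2]{fhks08} improve the bound to $\DVI(1 - 1/\DVK)$, with the simplest earlier proof that we know. They first obtain a biregular graph of high girth by adapting an argument of Hoory~\cite{hoory02}. By counting, some party in this graph receives a small benefit. They then cut out a ball around that party and run the algorithm again on the ball, a tree whose optimum exceeds $\DVK - 1$. The tree and this estimate of its optimum are also the ones that we use; the point of our proof is that the graph around the tree can be dispensed with. Flor\'een, Kaasinen, Kaski and Suomela~\cite{fkks09} attain every ratio above $\DVI(1 - 1/\DVK)$ by a local algorithm. The matching bounds appear together in~\cite{journal11}.

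The ingredients of our averaging step are also known. Kuhn, Moscibroda and Wattenhofer~\cite{kmw16} use random identifiers to make nodes with isomorphic views behave alike, in a lower bound for vertex cover on graphs of high girth; see also Coupette and Lenzen~\cite{cl20}. Replacing a random solution of an LP by its expectation is the basis of derandomisation in~\cite[Section~5.5]{kmw16} and of dequantisation in~\cite{balliu25}. For \eqref{eq:lp} these ideas can be applied directly to a tree, because the objective is a minimum: one poorly served party spoils the solution, however well the algorithm does near the leaves.

\section{Inapproximability}\label{sec:inapprox}

We prove the lower bound in its tight form.

\begin{theorem}[{\cite[Theorem~2]{fhks08}}]\label{thm:inapprox}
    For all $\DVI \ge 2$ and $\DVK \ge 2$, every local approximation algorithm for \eqref{eq:lp} has approximation ratio greater than $\DVI(1 - 1/\DVK)$. This remains true on instances with $a_{iv}, c_{kv} \in \{0,1\}$ and $\DIV = \DKV = 1$.
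\end{theorem}

\subsection{Proof outline}

Write $p = \DVI$ and $q = \DVK$, and let $\cA$ be a local algorithm with horizon $r$ and ratio $\alpha$. We construct a tree instance $\cS$ with optimum greater than $q-1$. Near the root, the agents can be told apart only by the identifiers that they see, so they all have the same average output. A resource shared by $p$ of them limits this average to $1/p$, and a party served by $q$ of them therefore receives at most $q/p$ on average.

\subsection{Construction of $\cS$}

Let $\cT$ be the rooted tree with levels $0, 1, \ldots, 2r+3$ in which the vertices at even levels have degree $q$, the vertices at the last level are leaves, and the vertices at the other odd levels have degree $p$. The parties of $\cS$ are the vertices at even levels, the resources are the vertices at odd levels, and the agents are the \emph{edges} of $\cT$. An agent has coefficient $1$ at each of its two endpoints and $0$ elsewhere. Thus $\cS$ meets all restrictions in the theorem.

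\subsection{The structure of $\cS$}

The \emph{view} $\cT_v$ of an agent $v$ is the subtree induced by the vertices within distance $r+1$ of an endpoint of $v$. Its edges are the agents in $B(v,r+1)$, so it contains everything mentioned in the inputs of $B(v,r)$. Hence $x_v$ is determined by $\cT_v$ and the identifiers in it.

Call $v$ \emph{central} if its endpoints are at levels at most $2$. Then no leaf of $\cT$ is within distance $r$ of these endpoints. Thus $\cT_v$ is obtained by growing $r+1$ generations from both ends of $v$, with $p-1$ new neighbours for each resource and $q-1$ for each party. In particular, all central agents have isomorphic views.

\subsection{A feasible solution of $\cS$}

We use the alternating solution from~\cite{fkms08}. Pick a party $k$ and direct all edges away from it. Give an edge the value $1$ if it points to a resource, and $0$ otherwise. Each resource has exactly one incoming edge, so this is feasible. The benefit of a party is its number of outgoing edges, which is $q$ for $k$ and $q-1$ for the others. Averaging over the choice of $k$ gives
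\begin{equation}\label{eq:opt}
    \omega^* \ge q - 1 + 1/|K| > q - 1 .
\end{equation}

\subsection{The solution achieved by $\cA$ in $\cS$}\label{ssec:average}

Let $x(\lambda)$ be the output of $\cA$ on $\cS$ under the labelling $\lambda$, and let $\bar{x}$ be the average of $x(\lambda)$ over all labellings. Linear inequalities are preserved by averaging, so $a_i \bar{x} \le 1$ for all $i$ and $c_k \bar{x} \ge \omega^*/\alpha$ for all $k$.

Let $u$ and $v$ be central. Take an isomorphism from $\cT_u$ to $\cT_v$ that maps $u$ to $v$ and resources to resources, and extend it arbitrarily to a map $\pi$ that permutes each of $V$, $I$ and $K$. (We do not need $\pi$ to be an automorphism of $\cT$.) What $u$ sees under $\lambda \circ \pi$ is exactly what $v$ sees under $\lambda$, so
\[
    x_u(\lambda \circ \pi) = x_v(\lambda) .
\]
As $\lambda$ runs through all labellings, so does $\lambda \circ \pi$. Therefore $\bar{x}$ takes the same value $\mu$ at all central agents.

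Now let $k$ be the root and let $i$ be one of its children. The $q$ agents in $V_k$ and the $p$ agents in $V_i$ are central, so
\[
    p\mu = a_i \bar{x} \le 1
    \qquad\text{and}\qquad
    q\mu = c_k \bar{x} \ge \frac{\omega^*}{\alpha}
    \overset{\text{\eqref{eq:opt}}}{>} \frac{q-1}{\alpha} .
\]
Hence $\alpha > p(q-1)/q$, and Theorem~\ref{thm:inapprox} is proved. \qed

\medskip

The original bounds follow at once.

\begin{corollary}[{\cite[Theorem~1 and Corollary~2]{fkms08}}]
    For all $\DVI \ge 2$ and $\DVK \ge 2$, no local algorithm approximates \eqref{eq:lp} with a ratio below $\DVI/2 + 1/2 - 1/(2\DVK - 2)$, even on instances with $a_{iv}, c_{kv} \in \{0,1\}$ and $\DIV = \DKV = 1$. For $\DVK = 2$ this bound is $\DVI/2$.
\end{corollary}

\begin{proof}
    Since $p(q-1) \ge 2(q-1) \ge q$, we have
    \[
        p\Bigl(1 - \frac1q\Bigr) - \Bigl(\frac{p+1}{2} - \frac{1}{2q-2}\Bigr)
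        = \frac{q-2}{2}\Bigl(\frac{p}{q} - \frac{1}{q-1}\Bigr) \ge 0 . \qedhere
    \]
\end{proof}

\subsection{Smaller identifiers}\label{ssec:ids}

The proof above is complete for unique identifiers. Suppose instead that the model prescribes a range $\{1, \ldots, N\}$, possibly with $N < |V|$, and calls a labelling \emph{valid} if distinct agents within some distance $\rho$ have distinct identifiers. We assume only that $\cS$ has a valid labelling, as it must if the model is to cover all instances.

Define $\bar{x}$ by averaging over the valid labellings. It suffices to show that, for a central agent $v$, all valid labellings of $\cT_v$ have equally many valid extensions to $\cT$. Then $\bar{x}_v$ is the average output over the valid labellings of $\cT_v$, which is again the same for all central~$v$.

Label the agents in order of distance from $v$, so that those of $\cT_v$ come first. Suppose that $u$ and $u'$ precede $w$ and are both within distance $\rho$ of $w$. As $d$ is the distance between edge midpoints in a tree, it satisfies the four-point inequality~\cite{buneman74}
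\[
    d(u,u') + d(v,w) \le \max\{ d(v,u) + d(u',w),\ d(v,u') + d(u,w) \} .
\]
The right-hand side is at most $d(v,w) + \rho$, so $d(u,u') \le \rho$. Thus the earlier agents within distance $\rho$ of $w$ have distinct identifiers, and the number of choices for $w$ does not depend on the earlier choices. This proves the claim. Locally unique identifiers of resources and of parties are chosen independently in the same way, in order of distance from the midpoint of~$v$.

\section{Approximability}\label{sec:approx}

The positive result of~\cite{fkms08} is stated in terms of the growth rate
\[
    \gamma(r) = \max_{v \in V} \frac{|B(v,r+1)|}{|B(v,r)|} .
\]

\begin{theorem}[{\cite[Theorem~3]{fkms08}}]\label{thm:approx}
    For every integer $R \ge 1$, a local algorithm with horizon $2R+1$ approximates \eqref{eq:lp} within the factor $\gamma(R-1)\,\gamma(R)$.
\end{theorem}

The local LPs below, and the idea of adding up their solutions, are taken from~\cite{fkms08}. Our only change is to divide the sum by the size of a single ball.

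\subsection{Algorithm}

For each agent $u$, consider the feasible solutions of \eqref{eq:lp} that vanish outside $B(u,R)$. Among them, let $x^u$ maximise the least benefit of a party $k$ with $V_k \subseteq B(u,R)$. Ties are broken by a fixed rule applied to this local LP, and $x^u = 0$ if there is no such party. One candidate is a global optimum set to zero outside the ball, so
\begin{equation}\label{eq:local}
    c_k x^u \ge \omega^* \quad\text{whenever } V_k \subseteq B(u,R) .
\end{equation}
Let $s = \sum_{u \in V} x^u$. The agent $v$ outputs
\[
    \tilde{x}_v = \frac{s_v}{|B(v,R+1)|} .
\]
Only the agents $u \in B(v,R)$ contribute to $s_v$, so horizon $2R+1$ suffices.

\subsection{Constraints}

Fix a resource $i$ and let $U = \bigcup_{v \in V_i} B(v,R)$. We have $a_i x^u \le 1$ for $u \in U$ and $a_i x^u = 0$ for $u \notin U$. The agents of $V_i$ are pairwise adjacent, so $U \subseteq B(v,R+1)$ for every $v \in V_i$. Hence $a_i \tilde{x} \le a_i s / |U| \le 1$.

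\subsection{Benefit}

Fix a party $k$ and choose $w \in V_k$ with $|B(w,R+1)|$ largest. Every $u \in B(w,R-1)$ satisfies $V_k \subseteq B(u,R)$, so
\[
    c_k \tilde{x}
    \ge \frac{c_k s}{|B(w,R+1)|}
    \overset{\text{\eqref{eq:local}}}{\ge} \frac{|B(w,R-1)|}{|B(w,R+1)|}\,\omega^*
    \ge \frac{\omega^*}{\gamma(R-1)\,\gamma(R)} .
\]
Theorem~\ref{thm:approx} follows. \qed

\end{document}
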